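# The optimal rate of strong Gaussian approximation for qubit states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guţă and Kahn showed that $n$ identically prepared qubits with distinct eigenvalues behave locally like a quantum oscillator together with an independent classical Gaussian variable. We ask how accurately one channel can realise a Gaussian approximation of all partial sums of the spins. For coin tosses, the Komlós–Major–Tusnády theorem gives an error $O(\log n)$. We prove that no mixed qubit state admits this rate. In Ozawa's root mean square error, the optimal order is $n^{1/6}$ when the eigenvalues are distinct and nonzero, $n^{1/4}$ when they are equal, and zero for pure states. In the first case the quantum and classical parts separately admit logarithmic error. In that case we also show that measuring the eigenvalue, while retaining information about rotations of initial segments, costs the Fisher information of order $n^{1/3}$ qubits.

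## I. Introduction

Asymptotic statistics replaces a large sample by a Gaussian object that is easier to analyse. In quantum statistics this replacement is a physical operation. Building on work of Hayashi and Matsumoto [2], Guţă and Kahn [1] constructed channels which convert $n$ qubits, rotated by a common unknown angle of order $1/\sqrt n$, into a displaced thermal state and back. They observed that an unknown eigenvalue adds a classical Gaussian variable which decouples from the oscillator. This was proved with a polynomial rate in [3] and extended to higher dimensions in [4].

These results concern the total spin. Classical probability offers much more. Komlós, Major and Tusnády (KMT) [5] coupled the whole path of a random walk to a Gaussian one with error $O(\log n)$, and their construction became a basic tool for comparing statistical experiments [6]. Quantum walks are known to converge to quantum Brownian motion and related processes [7–9], and Berry–Esseen bounds exist for single observables [10]. We know of no result giving the optimal error along the path. Here we determine it for qubits.

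Fix $1/2\le\mu\le1$ and put
$$
\rho=\begin{pmatrix}\mu&0\\0&1-\mu\end{pmatrix},\quad \omega=\rho^{\otimes n},\quad r=2\mu-1,\quad p=\frac{1-\mu}{\mu},\quad s=\sqrt{1-r^2}.
$$
The spin walk is
$$
X_t=\sum_{i\le t}\sigma_x^{(i)},\qquad Y_t=\sum_{i\le t}\sigma_y^{(i)},\qquad Z_t=\sum_{i\le t}(\sigma_z^{(i)}-r),\qquad t\le n.
$$
For $\mu>1/2$, take $n$ oscillators $a_i$ in the thermal state $\phi=(1-p)\sum_kp^k|k\rangle\langle k|$ and $n$ standard normal variables $\xi_i$, all independent. The Gaussian walk is
$$
\hat X_t=\sqrt r\sum_{i\le t}(a_i+a_i^*),\qquad \hat Y_t=-\mathrm i\sqrt r\sum_{i\le t}(a_i-a_i^*),\qquad \hat Z_t=s\sum_{i\le t}\xi_i .
$$
For $\mu=1/2$ it consists of three independent classical walks with standard normal steps. In both cases $\gamma$ denotes the state of the Gaussian system, and the two walks have the same covariances.

Let $T$ be a channel with $T(\omega)=\gamma$ and Heisenberg map $T^*$. The error with which an output observable $B$ reproduces an input observable $A$ is defined, following Ozawa [11], by
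$$
\varepsilon_T(A,B)^2=\omega(A^2)+\gamma(B^2)-2\operatorname{Re}\omega\big(A\,T^*(B)\big). \tag{1.1}
$$
For classical systems this is $\mathbb E(A-B)^2$. Our object of study is
$$
D_n=\inf_{T(\omega)=\gamma}\ \max_{t\le n}\ \max_{A\in\{X_t,Y_t,Z_t\}}\varepsilon_T(A,\hat A). \tag{1.2}
$$

**Theorem 1.1.** *For fixed $\mu$ and $n\to\infty$,*
$$
D_n\asymp n^{1/6}\quad\text{if } \tfrac12<\mu<1,\qquad D_n\asymp n^{1/4}\quad\text{if }\mu=\tfrac12,\qquad D_n=0\quad\text{if }\mu=1 .
$$
*The optimal error of channels $S$ in the opposite direction, with $S(\gamma)=\omega$, is also $D_n$.*

**Theorem 1.2.** *Let $1/2<\mu<1$. If the maximum in (1.2) is restricted to the $X_t$ and $Y_t$, or to the $Z_t$, the optimal error is $O(\log n)$. If it is restricted to $t=n$, the optimal error is $O(1)$.*

Three comments explain the scope of these results.

i) Let $1/2<\mu<1$. Both halves of the limit model in [1] can be improved to KMT accuracy, but not by the same channel. The obstruction is their decoupling, and it cannot be seen in the total spin.

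ii) The lower bounds do not require a Gaussian output. They use only that the approximation of $Z_n$ commutes with those of the $X_t$.

iii) The criterion (1.2) is a maximum of mean square errors, and our lower bounds are not statements about trace norm rates. For $1/2<\mu<1$ it does control the trace norm: an error $o(\sqrt n)$ implies local asymptotic normality, even for perturbations of bounded variation along the sample.

Section II collects properties of the error, and Section III explains the exponent $1/6$ heuristically. Theorem 1.1 is proved in Sections IV–VI. Section VII contains the proof of Theorem 1.2 and the statistical applications. Positive constants $c,C$ depend only on $\mu$ unless stated otherwise.

## II. Strong approximation in probability and its quantum counterpart

We use two classical results on the partial sums $Z_t$ of bounded, centred i.i.d. variables and the Gaussian walk $\hat Z_t$ of the same variance.

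- By KMT [5], there is a coupling with $\mathbb P(\max_{t\le n}|Z_t-\hat Z_t|>C\log n+y)\le Ce^{-cy}$ for all $y\ge0$.
- By Rio [13], the monotone coupling of the endpoints satisfies $\mathbb E(Z_n-\hat Z_n)^2\le C$ for all $n$.

A coupling is a randomization taking one law to the other, and its quantum analogue is a channel. The same identification underlies the quantum optimal transport of De Palma and Trevisan [12]. We use (1.1) for arbitrary channels between systems with quantum and classical parts, $\omega$ and $\gamma$ being the input and output states.

Write $T^*(B)=V^*BV$ in a Stinespring representation and let $\Omega=\omega^{1/2}$. Then
$$
\varepsilon_T(A,B)=\|(BV-VA)\Omega\|_2 , \tag{2.1}
$$
with the Hilbert–Schmidt norm. Let $L^2(\omega)$ be the real Hilbert space of observables with squared norm $\omega(A^2)$. By the Kadison–Schwarz inequality, $T^*$ extends to a contraction $L^2(\gamma)\to L^2(\omega)$. Thus (1.1) is defined and continuous on square integrable observables.

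**Lemma 2.1.** *The error is a seminorm in the pair $(A,B)$, and*
$$
\varepsilon_{T_2T_1}(A,B')\le\varepsilon_{T_1}(A,B)+\varepsilon_{T_2}(B,B').
$$
*For a product channel on a product state, squared errors add over centred observables of different factors.*

*Proof.* Let $R_i$ be the contraction defined by $T_i^*$, and $R_i'=(1-R_i^\dagger R_i)^{1/2}$. The three errors in the display are the mutual distances of the vectors
$$
(A,0,0),\qquad (R_1B,R_1'B,0),\qquad (R_1R_2B',R_1'R_2B',R_2'B').
$$
This proves the first two claims. For the last, the cross terms in (1.1) vanish. ∎

We use these rules without further mention.

## III. A chain of big balls

This section is heuristic and is not used in the proofs.

Cut the sample into $m$ blocks of $k$ qubits. In the picture of [1], each block $I$ is a large ball with an oscillator near its pole. Its $z$ component is $2j_I-2N_I$, where $j_I$ is the total spin and $N_I$ is the occupation number of the oscillator.

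Measuring $Z_n$ to accuracy $\varepsilon_z$ turns every ball about the $z$ axis by an uncontrolled angle of order $1/\varepsilon_z$. This moves the transverse components of a block by $\sqrt k/\varepsilon_z$. An oscillator can be protected by omitting its $N_I$ from the measured quantity. For $m=1$ this amounts to measuring the total spin, as in [1].

In a mixed state, each omitted $N_I$ adds a constant to the mean square error. Only about $\varepsilon_z^2$ oscillators can therefore be protected. Taking $m$ somewhat larger gives a transverse error
$$
\varepsilon_x\gtrsim\frac{\sqrt{n/m}}{\varepsilon_z}\approx\frac{\sqrt n}{\varepsilon_z^2}.
$$
The two errors balance at $n^{1/6}$.

## IV. The lower bound for mixed qubit states

The lower bounds in Theorem 1.1 follow from the next theorem with $W=\hat Z_n$ and $Q_t=\hat X_t$.

**Theorem 4.1.** *Let $T$ be any channel on $n$ qubits in the state $\omega$. Let $W,Q_1,\dots,Q_n$ be square integrable output observables such that the spectral projections of $W$ commute with those of each $Q_t$. Put $\varepsilon_z=\varepsilon_T(Z_n,W)$ and $\varepsilon_x=\max_t\varepsilon_T(X_t,Q_t)$. Then*
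$$
(1+\varepsilon_x)(1+\varepsilon_z)^2\ge c\sqrt n\qquad\text{if }\tfrac12<\mu<1, \tag{4.1}
$$
$$
(1+\varepsilon_x)(1+\varepsilon_z)\ge\sqrt n/3\qquad\text{if }\mu=\tfrac12. \tag{4.2}
$$

The proof starts from the commutator identity behind Ozawa's uncertainty relation [11]. That relation gives nothing here, because $\omega([Z_n,X_t])=0$. We instead correlate the identity with one excitation in each of many blocks.

### A. One excitation in the block decomposition

**Lemma 4.2.** *Let $1/2<\mu<1$ and $c_0=(1-p)r$. On $k$ qubits, write $X=X_k$ and $Z=Z_k$. There is an operator $R$ with $\|R\|\le1$ such that*
$$
[R,Z]=2R,\qquad R\Omega=p^{-1/2}\Omega R,\qquad \omega(XR)\ge c_0\sqrt k .
$$
*Moreover, $L=XR-R\,\omega X\omega^{-1}$ satisfies $\omega(L)=0$ and $\|L\|\le4\sqrt k/p$.*

*Proof.* As in [1], decompose $(\mathbb C^2)^{\otimes k}$ according to the total spin $j$. Let $w_j$ be the probability of $j$. Given $j$, the state is diagonal in the basis $|j,j-l\rangle$, with weights proportional to $p^l$, and maximally mixed on the multiplicity space. Define
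$$
R=\bigoplus_{j>0}|j,j-1\rangle\langle j,j|\otimes\mathbf 1 .
$$
The two commutation relations are immediate.

Write $X=J+J^*$ with $J=\sum_i\sigma_+^{(i)}$ and $\sigma_+=|{\uparrow}\rangle\langle{\downarrow}|$. We have $J|j,j-1\rangle=\sqrt{2j}\,|j,j\rangle$, $2j\le k$ and $\sum_j2jw_j\ge\omega(\sum_i\sigma_z^{(i)})=rk$. Hence
$$
\omega(XR)=\omega(JR)\ge(1-p)\sum_jw_j\sqrt{2j}\ge\frac{1-p}{\sqrt k}\sum_j2jw_j\ge c_0\sqrt k .
$$
Cyclicity of the trace gives $\omega(L)=0$. The norm bound follows from $\omega X\omega^{-1}=p^{-1}J+pJ^*$ and
$$
\|JR\|,\ \|RJ\|\le\sqrt k,\qquad \|J^*R\|\le\sqrt{2k},\qquad RJ^*=0 .\qquad∎
$$

### B. The uncertainty relation

*Proof of Theorem 4.1.* By truncation we may assume that $W$ and the $Q_t$ are bounded. Write $Z=Z_n$ and $Q_0=0$. For $I=(t',t]$ put $X_I=X_t-X_{t'}$ and $Q_I=Q_t-Q_{t'}$, and define
$$
E_I=Q_IV-VX_I,\qquad F=WV-VZ.
$$
By (2.1), $\|E_I\Omega\|_2\le2\varepsilon_x$ and $\|F\Omega\|_2\le\varepsilon_z$. The self-adjoint operators $\bar E_I=V^*E_I$ and $\bar F=V^*F$ obey the same bounds. Expanding $(WV)^*(Q_IV)=(Q_IV)^*(WV)$ gives
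$$
-[Z,X_I]=[Z,\bar E_I]+[\bar F,X_I]+F^*E_I-E_I^*F . \tag{4.3}
$$

Let $1/2<\mu<1$ and $m=1+\lfloor(4\varepsilon_z/(pc_0))^2\rfloor$. If $m>n$, then (4.1) already holds. Otherwise take $m$ disjoint intervals $I$ of length $k=\lfloor n/m\rfloor$, with operators $R_I,L_I$ from Lemma 4.2. Multiply (4.3) on the right by $R_I$ and take expectations.

Since $Z$ commutes with $\omega$, every $A$ satisfies $\omega([Z,A]R_I)=2\omega(AR_I)$. Therefore
$$
\omega([Z,X_I]R_I)\ge2c_0\sqrt k,\qquad |\omega([Z,\bar E_I]R_I)|\le4\varepsilon_x .
$$
Next,
$$
|\omega(F^*E_IR_I)|=p^{-1/2}|\langle F\Omega,E_I\Omega R_I\rangle|\le2p^{-1/2}\varepsilon_x\varepsilon_z,
$$
and likewise for $E_I^*F$.

The remaining term is $\omega([\bar F,X_I]R_I)=\omega(\bar FL_I)$. The $L_I$ are centred and act on disjoint blocks, so the $L_I\Omega$ are orthogonal. Consequently
$$
\Big|\sum_I\omega(\bar FL_I)\Big|\le4p^{-1}\varepsilon_z\sqrt{mk}.
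$$
Averaging over the blocks yields
$$
2c_0\sqrt k\le4\varepsilon_x+4p^{-1/2}\varepsilon_x\varepsilon_z+4p^{-1}\varepsilon_z\sqrt{k/m}.
$$
By the choice of $m$, the last term is at most $c_0\sqrt k$. Thus $\sqrt k\le C\varepsilon_x(1+\varepsilon_z)$. Since $n\le2mk$ and $m\le C(1+\varepsilon_z)^2$, we obtain (4.1).

Now let $\mu=1/2$, so that $\omega$ is the normalised trace. Take $I=(0,n]$, for which $\|E_I\Omega\|_2\le\varepsilon_x$, and multiply (4.3) by $R=\sin(Y_n/\sqrt n)$. The expectation of the left side has modulus
$$
2\omega(Y_nR)=2n\sin(n^{-1/2})\cos^{n-1}(n^{-1/2})\ge\tfrac23\sqrt n .
$$
In an eigenbasis of $Y_n$, the Lipschitz property of the sine gives $\|[Z,R]\Omega\|_2\le\|[Z,Y_n]\Omega\|_2/\sqrt n=2$. The same holds for $[X_n,R]$. Moving the commutators onto $R$ bounds the right side by $2\varepsilon_x+2\varepsilon_z+2\varepsilon_x\varepsilon_z$, which proves (4.2). ∎

The second bound is a form of the known fact that joint measurements of the components of a spin $j$ have error of order at least $\sqrt j$ [14], here with $j\asymp\sqrt n$.

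## V. Construction of the optimal channels $T_n$

For $\mu=1$, map $|{\uparrow}\rangle\mapsto|0\rangle$ and $|{\downarrow}\rangle\mapsto|1\rangle$ at each site, as in the toy Fock space embedding [8]. Then $T^*(a_i)=\sigma_+^{(i)}$ and all errors vanish.

From now on $\mu<1$. Set $\beta=1/3$ if $\mu>1/2$, and $\beta=1/2$ if $\mu=1/2$.

**Proposition 5.1.** *For all sufficiently large powers of two $n$,*
$$
D_n\le Cn^{\beta/2}+2D_{n/128}.
$$

Since $2\cdot128^{-\beta/2}<1$, induction gives $D_n\le Cn^{\beta/2}$ for powers of two. Adding qubits and discarding outputs shows that $D_n$ is nondecreasing. The upper bounds in Theorem 1.1 follow.

The proof uses two operations, one extracting an oscillator and one extracting a classical variable. Each leaves the qubits exactly in the state $\omega$, independent of what was extracted, so they can be iterated.

For $f\in\mathbb R^n$ write $X(f)=\sum_if_i\sigma_x^{(i)}$. Define $Y(f)$, $Z(f)$, $J(f)$ and the Gaussian counterparts in the same way. The norm $\|f\|$ is Euclidean.

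### A. Extracting an oscillator

We use the resonant exchange between a collective spin mode and a cavity, familiar from ensemble memories [15]. A related coupling to a field appears in [3].

**Lemma 5.2.** *Let $1/2<\mu<1$, and let $h\in\{0,\pm1\}^n$ have support $I$ of size $k\ge1$. There is a channel acting on the qubits in $I$ which adjoins an oscillator $b$, maps $\omega$ to $\omega\otimes\phi$, and has the following properties.*

*(a) The observables $X(h)$ and $Y(h)$ are reproduced by $\sqrt{rk}\,(b+b^*)$ and $-\mathrm i\sqrt{rk}\,(b-b^*)$ with errors at most $C$.*

*(b) We have $\varepsilon(A,A)\le C\|f1_I\|/\sqrt k$ for $A=Z(f)$ with any $f$, and for $A=X(f),Y(f)$ with $f\perp h$.*

*Proof.* Prepare $b$ in the state $\phi$ and evolve for time $\pi/2$ under
$$
H=\frac{\mathrm i}{\sqrt{rk}}\big(b^*J(h)-bJ(h)^*\big).
$$
This conserves $b^*b$ plus the number of down spins. Hence $H$ is a direct sum of finite matrices and commutes with $\omega\otimes\phi$. In particular, the evolution preserves the norm $\|A\|_\#^2=(\omega\otimes\phi)(A^*A+AA^*)$.

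Let $hf$ be the pointwise product and $\tilde b=\sqrt{rk}\,b$. The Heisenberg equations are
$$
\dot{\tilde b}=J(h),\qquad \dot J(f)=-\frac{\langle h,f\rangle}{k}\,\tilde b-\frac{bZ(hf)}{\sqrt{rk}},\qquad \dot Z(f)=\frac{2\big(b^*J(hf)+bJ(hf)^*\big)}{\sqrt{rk}} .
$$
By independence and stationarity, each term containing $hf$ has $\#$-norm at most $C\|f1_I\|/\sqrt k$ at all times. Integration proves (b).

For $f=h$, the pair $(\tilde b,J(h))$ rotates at unit frequency with a forcing of norm at most $C$. Thus $\|\tilde b(\pi/2)-J(h)\|_\#\le C$, which proves (a). ∎

### B. Extracting a classical variable

We first need the smoothness of the binomial quantile map. Let $c_1$ be binomial with parameters $(K,\mu)$, and let $u_1$ be independent and uniform on $[0,1)$. Put $\nu=K\mu+1/2$, $v^2=K\mu(1-\mu)$ and $\lambda=\log K$. Let $\psi:(0,K+1)\to\mathbb R$ be the increasing bijection for which $\psi(c_1+u_1)$ has law $\mathcal N(\nu,v^2)$.

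**Lemma 5.3.** *For large $K$, we have $|\psi'(z)-1|\le\tau:=C\lambda^7/\sqrt K$ for almost all $z$ with $|z-\nu|\le2\lambda v$.*

*Proof.* Let $G$ be the distribution function of $(c_1+u_1-\nu)/v$, and $\Phi$ the standard normal one. Stirling's formula gives $G'/\Phi'=1+O(\lambda^6/\sqrt K)$ on $[-\lambda^2,\lambda^2]$. Both laws have mass $O(e^{-c\lambda^4})$ outside this interval, by Hoeffding's inequality and the Gaussian tail bound.

Therefore $G/\Phi$ and $(1-G)/(1-\Phi)$ are $1+O(\lambda^6/\sqrt K)$ on $[-2\lambda,2\lambda]$. The ratio $\Phi'/\Phi$ is bounded below on $(-\infty,1]$. Using this and its mirror image, we get $\tilde y:=\Phi^{-1}(G(y))=y+O(\lambda^6/\sqrt K)$ for $|y|\le2\lambda$. The claim follows from $\psi'(\nu+vy)=G'(y)/\Phi'(\tilde y)$. ∎

Coarse measurements of a frequency are known to disturb a product state only weakly [16]. The next lemma also makes the qubits exactly independent of the outcome.

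**Lemma 5.4.** *Let $N$ be a power of two. There is a channel on $N$ qubits which adjoins a classical variable $W$, maps $\omega$ to $\omega\otimes\mathcal N(0,s^2N)$, and satisfies:*

*(a) $\varepsilon(Z_N,W)^2\le CN^\beta$;*

*(b) $\varepsilon(Z(f),Z(f))^2\le CN^\beta$ for $f=1_{[1,t]}-t/N$ and every $t\le N$;*

*(c) $\varepsilon(A,A)^2\le CN^{-\beta}\|f\|^2$ for $A=X(f),Y(f)$ and every $f$.*

*Proof.* By adjusting $C$ we may assume that $N$ is large. Label the basis by $x\in\{0,1\}^N$, with $1$ for spin up, so that $\omega$ is the Bernoulli($\mu$) product law. We construct a randomization of $x$ and then implement it coherently.

*The randomization.* If $\beta=1/3$, let $M$ be the power of two in $[N^{1/4},2N^{1/4})$. If $\beta=1/2$, let $M=1$. Divide the sites into $M$ consecutive cells of size $K=N/M$, and let $c_l$ be the number of ones in cell $l$.

With independent uniform variables $u_l$, put $g_l=\psi(c_l+u_l)$, and let $\bar g$ be their average. Draw an independent $\zeta\sim\mathcal N(\nu,v^2/M)$ and set
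$$
\delta=\zeta-\bar g,\qquad g_l'=g_l+\delta,\qquad c_l'=\lfloor\psi^{-1}(g_l')\rfloor,\qquad d_l=c_l'-c_l .
$$
In cell $l$, flip $d_l$ uniformly chosen zeros if $d_l\ge0$, and $|d_l|$ uniformly chosen ones otherwise. Call the result $x'=x+\Delta$.

The variable $W_0=2M(\bar g-\nu)$ has law $\mathcal N(0,s^2N)$. With an independent copy $W_1$, put
$$
W=W_0\cos\theta+W_1\sin\theta,\qquad \theta=N^{(\beta-1)/2}.
$$
The Gaussian vector $g'$ has the law of $g$ and is independent of $(\bar g,W_1)$. Given the counts and all the continuous variables, the law of $x'$ is invariant under permutations within cells. Hence $x'$ has law $\omega$ and is independent of $W$.

*The channel.* Define the record $y$ to be $(u,\delta,W,\Delta)$ if $\beta=1/3$, and $(u,W,\Delta)$ if $\beta=1/2$. Let $\kappa(y|x)$ be its conditional density and set
$$
V_y=\sum_x\sqrt{\kappa(y|x)}\,|x+\Delta\rangle\langle x| ,
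$$
where the sum is over those $x$ with $x+\Delta\in\{0,1\}^N$. Since $x\mapsto x+\Delta$ is injective, $\int V_y^*V_y\,dy=\mathbf 1$. Apply this instrument and keep only $W$ and the qubits. On diagonal states it acts as the randomization. The output state is therefore correct, and the errors in (a) and (b) are classical mean square errors.

*Proof of (a) and (b).* By Rio's bound, the variables $\eta_l=g_l-c_l-1/2$ have bounded variance. They are independent and centred. The same holds for $\eta_l'=g_l'-c_l'-1/2$. Now $W_0-Z_N=2\sum_l\eta_l$ and $\mathbb E(W-W_0)^2\le N\theta^2=N^\beta$, which proves (a).

We also have
$$
d_l=\delta+\eta_l-\eta_l',\qquad \mathbb E|d_l|\le C\sqrt{K/M}. \tag{5.1}
$$
The squared error in (b) is $4\mathbb E\langle f,\Delta\rangle^2$. Given the old and new counts, the flipped set in cell $l$ is a uniform subset of size $|d_l|$. So $\langle f,\Delta\rangle$ has conditional mean $\sum_l\bar f_ld_l$, where $\bar f_l$ is the cell average of $f$. Since $\sum_l\bar f_l=0$, the term $\delta$ cancels, and this mean has second moment at most $CM$.

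Only the cell containing the jump of $f$ contributes to the conditional variance. Its contribution is hypergeometric and at most $|d_l|$. The total is at most $C(M+\sqrt{K/M})\le CN^\beta$.

*Proof of (c).* For $x_i=0$, let $\tilde x$ be $x$ with that bit changed to one. Let $P$ and $\tilde P$ be the laws of the record given $x$ and $\tilde x$. With the squared Hellinger distance $\mathsf H^2(P,\tilde P)=1-\int\sqrt{dP\,d\tilde P}$, direct multiplication gives
$$
T^*(\sigma_+^{(i)})=\sum_{x:\,x_i=0}\big(1-\mathsf H^2(P,\tilde P)\big)|\tilde x\rangle\langle x| .
$$
As $\omega$ is diagonal, different sites give no cross terms in (1.1). For $A=X(f)$ or $Y(f)$ we obtain
$$
\varepsilon(A,A)^2=2\sum_if_i^2\,\mathbb E\big[\mathsf H^2(P,\tilde P)\,\big|\,x_i=0\big]. \tag{5.2}
$$
Conditioning on $x_i=0$ increases the bounds below by at most the factor $1/(1-\mu)$.

Let $i$ lie in cell $l$. Introduce an intermediate law $P'$ in which the continuous part of the record is drawn as for $x$, and then $\Delta$ is drawn from its conditional law for $\tilde x$. Then
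$$
\mathsf H^2(P,\tilde P)\le2\mathsf H^2(P',\tilde P)+2\|P-P'\|_{\rm TV}.
$$
The variables $z=c_l+u_l$ and $z'=\psi^{-1}(g'_l)$ have the same law. Except with probability $O(1/K)$, both are within $\lambda v$ of $\nu$. This exceptional probability is negligible compared with $N^{-\beta}$.

The first term involves only the continuous part of the record. Given $x$ and $u$, the variables $\delta$ and $W$ are independent normals with variances $v^2/M$ and $s^2N\sin^2\theta$. Replacing $x$ by $\tilde x$ increases $g_l$ by $\psi(z+1)-\psi(z)\le2$. The two means therefore move by at most $2/M$ and $4$. For normals of equal variance, $\mathsf H^2$ is at most the squared shift divided by eight times the variance. The first term thus contributes at most $C(N^{-1}+N^{-\beta})$.

For the second term, suppose first that $\beta=1/3$, and hold $u$ and $\delta$ fixed. Only cell $l$ is affected, and $z'$ is replaced by the solution $\tilde z'$ of
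$$
\psi(\tilde z')-\psi(z')=\psi(z+1)-\psi(z).
$$
Lemma 5.3 gives $|\tilde z'-z'-1|\le3\tau$. Hence $d_l$ is unchanged unless $z'$ is within $3\tau$ of an integer. The fractional part of $z'$ is uniform, so this has probability at most $6\tau\le CN^{-3/8}\log^7N\le CN^{-\beta}$.

If $\beta=1/2$, then $g_1'=\zeta$, so the new count is binomial and independent of $(x,u,W)$. The two laws of $d_1$ differ by a unit shift. Their total variation distance is the largest binomial probability, which is at most $CN^{-1/2}$.

In either case, when the values of $d_l$ agree, we are comparing uniform $|d_l|$-subsets of two sets. These sets have size at least $cK$ and differ by the single element $i$. The total variation distance is at most $C|d_l|/K$, whose mean is at most $CN^{-1/2}$ by (5.1). Each expectation in (5.2) is therefore at most $CN^{-\beta}$. ∎

### C. The recursion

*Proof of Proposition 5.1.* Suppose first that $\mu>1/2$. Divide the sample into $128$ consecutive segments $P$ of length $N=n/128$. Subdivide these into blocks $I$ of length $k$, the power of two in $[n^{2/3},2n^{2/3})$. There are $m\le n^{1/3}$ blocks. Perform three steps.

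1. Apply Lemma 5.2 with $h=1_I$ to each block, obtaining oscillators $b_I$.
2. Apply Lemma 5.4 to each segment, obtaining variables $W_P$.
3. Apply to each segment a channel admissible in (1.2) with error at most $D_N+1$, obtaining oscillators $a_i'$ and variables $\xi_i'$.

All outputs are independent, and exactly thermal or normal. Let $\Pi$ and $\Pi'$ be the projections which average a vector over blocks and over segments. For $i\in I\subset P$ define
$$
a_i=\frac{b_I}{\sqrt k}+\big((1-\Pi)a'\big)_i,\qquad \xi_i=\frac{W_P}{sN}+\big((1-\Pi')\xi'\big)_i .
$$
These are orthonormal combinations of identical thermal modes and of standard normal variables. Discarding the complementary modes and variables leaves exactly the state $\gamma$. This defines $T_n$.

Let $f=1_{[1,t]}$, with averages $\bar f_I$ and $\bar f_P$. Put $g=f-\Pi f$ and $g'=f-\Pi'f$. Then
$$
\hat X_t=\sum_I\bar f_I\sqrt{rk}\,(b_I+b_I^*)+\hat X'(g),\qquad \hat Z_t=\sum_P\bar f_PW_P+\hat Z'(g'),
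$$
where primes on the observables refer to the output of step 3.

The vector $g$ is supported in one block and $g'$ in one segment. Within its segment, each has the form
$$
1_{[1,t]}-\alpha1_{[1,t_0]}-(1-\alpha)1_{[1,t_1]},\qquad 0\le\alpha\le1 .
$$
Step 3 therefore transfers $X(g)$ and $Z(g')$ with error at most $2(D_N+1)$.

Consider $X_t=X(\Pi f)+X(g)$. Step 1 transfers the first term with error $C\sqrt m$, since squared errors add over blocks. The second term suffers an error $C$ in step 1, because $g\perp1_I$. In step 2 it suffers an error $C(kN^{-1/3})^{1/2}\le Cn^{1/6}$. The same estimates apply to $Y_t$.

Step 1 changes $Z_t$ with error $C\sqrt m$. Step 2 transfers $Z(\Pi'f)$ and preserves $Z(g')$, both with error $Cn^{1/6}$. Adding the errors proves the proposition for $\mu>1/2$.

For $\mu=1/2$, omit step 1 and perform step 2 along each of the three axes in turn. This is possible because $\omega$ is rotation invariant. Each component meets one application along its own axis, covered by Lemma 5.4(a,b), and at most two transverse applications, covered by (c). Each application costs $Cn^{1/4}$. Perform step 3 and assemble all three components as $\hat Z_t$ was assembled above. ∎

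## VI. Construction of the reverse channels $S_n$

For $\mu=1$, use at each site the Kraus operators $|{\uparrow}\rangle\langle0|+|{\downarrow}\rangle\langle1|$ and $|{\uparrow}\rangle\langle k|$, $k\ge2$. Again all errors vanish.

For $\mu<1$ both states are faithful. Let $\Gamma$ be the square root of the density matrix of the oscillators, and include the expectation over classical variables in the trace. By the duality of Accardi–Cecchini and Petz [17], channels with $T(\omega)=\gamma$ correspond bijectively to channels with $S(\gamma)=\omega$ through
$$
\operatorname{Tr}\big(\Omega A\Omega\,T^*(B)\big)=\operatorname{Tr}\big(\Gamma B\Gamma\,S^*(A)\big). \tag{6.1}
$$
This identity extends to square integrable $B$ by continuity. The following statement completes the proof of Theorem 1.1.

**Theorem 6.1.** *Let $1/2\le\mu<1$. Dual channels satisfy $\varepsilon_S(\hat A,A)=\varepsilon_T(A,\hat A)$ for $A=X_t,Y_t,Z_t$.*

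*Proof.* The relations $\sigma_+\rho=p\rho\sigma_+$ and $a\phi=p\phi a$ imply
$$
\tfrac12(A\omega+\omega A)=\chi\,\Omega A\Omega,\qquad \tfrac12(\hat A\Gamma^2+\Gamma^2\hat A)=\chi\,\Gamma\hat A\Gamma .
$$
Here $\chi=(1+p)/(2\sqrt p)$ for $X_t,Y_t$, and $\chi=1$ for $Z_t$. For $\mu=1/2$ these identities are trivial. By (6.1), the cross terms in the two errors agree. ∎

## VII. Applications

### A. Logarithmic approximation of each part

*Proof of Theorem 1.2.* For the $Z_t$, measure every $\sigma_z^{(i)}$, apply the KMT coupling, and prepare the oscillators independently.

For the $X_t$ and $Y_t$, we may assume that $n$ is a power of two. Take the Haar basis of $\mathbb R^n$, scaled to have entries in $\{0,\pm1\}$. Apply Lemma 5.2 to its vectors $h$ in order of decreasing support size. The modes $a_i=\sum_hh_ib_h/\|h\|$ are independent and thermal. Draw the $\xi_i$ independently.

Suppose $h$ has support size $k$. Before its own extraction, $X(h)$ is disturbed only by vectors whose supports contain that of $h$. There are at most two of each dyadic size $k'\ge k$. The total error is therefore
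$$
\varepsilon\big(X(h),\hat X(h)\big)\le C+C\sum_{k'}\sqrt{k/k'}\le C .
$$
The Haar expansion of $1_{[1,t]}$ has at most $1+\log_2n$ nonzero coefficients, each of modulus at most one. This gives the claim for $X_t$, and likewise for $Y_t$.

For $t=n$, apply Lemma 5.2 with $h=1_{[1,n]}$. Then measure $Z_n$ on the remaining qubits and apply the monotone coupling. All three errors are bounded. Complete the output with independent modes and variables orthogonal to the constant vector. ∎

### B. The information cost of measuring the eigenvalue

Let $1/2<\mu<1$. Suppose we wish to estimate $\mu$ now, and later to estimate a small rotation of the first $t$ qubits about the $y$ axis. The value of $t$ is not known in advance.

Consider any channel with a classical output and possibly a quantum one. Express Fisher informations at $\omega$ in units of the quantum Fisher information of one qubit about the same parameter. Let $n-\Lambda_{\rm eig}$ be the information of the classical output about $\mu$. Let $t-\Lambda_t$ be the quantum Fisher information of the whole output about the rotation, and put $\Lambda_{\rm rot}=\max_t\Lambda_t$.

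Either loss alone can be made zero, by measuring all the $\sigma_z^{(i)}$ or all the $\sigma_x^{(i)}$.

**Theorem 7.1.** *For $1/2<\mu<1$, every such channel satisfies*
$$
(1+\Lambda_{\rm rot})(1+\Lambda_{\rm eig})^2\ge cn .
$$
*The infimum of $\max(\Lambda_{\rm rot},\Lambda_{\rm eig})$ is of order $n^{1/3}$. This order is attained by a measurement with no quantum output.*

*Proof.* A family with derivative $(A\omega+\omega A)/2$ has quantum Fisher information $\omega(A^2)$. By the variational formula for the symmetric logarithmic derivative, the information after the channel is
$$
\sup_B\big\{2\operatorname{Re}\omega(AT^*(B))-\omega(T^*(B^2))\big\}.
$$
The loss is therefore $\inf_B\varepsilon_T(A,B)^2$.

Up to normalisation, our two families have $A=X_t$ and $A=Z_n$. Hence
$$
\Lambda_t=\inf_Q\varepsilon_T(X_t,Q)^2,\qquad s^2\Lambda_{\rm eig}=\inf_W\varepsilon_T(Z_n,W)^2,
$$
where $W$ ranges over functions of the classical output. Such a $W$ commutes with every $Q$, so (4.1) gives the inequality.

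Conversely, apply $T_n$ and measure the commuting observables $\hat Z_n,\hat X_1,\dots,\hat X_n$. Both losses are $O(n^{1/3})$. ∎

If only $t=n$ is of interest, the same argument and Theorem 1.2 give bounded losses.

### C. Local asymptotic normality for inhomogeneous states

Let $1/2<\mu<1$. Take vectors $f,g,h\in\mathbb R^n$ of variation at most $L$, where the variation of $f$ is $|f_n|+\sum_{i<n}|f_i-f_{i+1}|$. Put $A=(X(f)+Y(g)+Z(h))/\sqrt n$, let $\hat A$ be its Gaussian counterpart, and define
$$
\omega^A=\frac{e^A\omega e^A}{\omega(e^{2A})},\qquad \gamma^A=\frac{e^{\hat A}\gamma e^{\hat A}}{\gamma(e^{2\hat A})}.
$$
The first is a product state in which the Bloch vector of qubit $i$ has moved by $2(f_i,g_i,s^2h_i)/\sqrt n+O(1/n)$. The second is a displacement of $\gamma$. Constant vectors give, to first order, the local model of [1] with unknown eigenvalue.

**Theorem 7.2.** *Let $1/2<\mu<1$. Suppose $T(\omega)=\gamma$ and all the errors in (1.2) are at most $D$. Let $S$ be the dual channel. Uniformly over vectors of variation at most $L$,*
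$$
\|T(\omega^A)-\gamma^A\|_1^2+\|S(\gamma^A)-\omega^A\|_1^2\le C_{\mu,L}\,\frac{1+D}{\sqrt n}.
$$

*Proof.* Constants may now depend on $L$. Summation by parts gives $\varepsilon:=\varepsilon_T(A,\hat A)\le3LD/\sqrt n$.

After normalisation, the Hilbert–Schmidt operators $u=Ve^A\Omega$ and $w=e^{\hat A}V\Omega$ purify $T(\omega^A)$ and $\gamma^A$. Their squared norms are $\omega(e^{2A})$ and $\gamma(e^{2\hat A})$. Both are at least one. Expanding site by site shows that they differ by $O(n^{-1/2})$.

For $0\le\alpha\le1$ set
$$
F(\alpha)=\langle e^{(2-\alpha)\hat A}V\Omega,\ Ve^{\alpha A}\Omega\rangle,\qquad y=\Omega^{-1}e^{\alpha A}\Omega .
$$
Then $F(0)=\|w\|_2^2$, $F(1)=\langle w,u\rangle$, and
$$
F'(\alpha)=-\langle e^{(2-\alpha)\hat A}V\Omega y^*,\ (\hat AV-VA)\Omega\rangle .
$$
By the Cauchy–Schwarz inequality,
$$
\|e^{(2-\alpha)\hat A}V\Omega y^*\|_2^2=\langle e^{(4-2\alpha)\hat A}V\Omega,V\Omega y^*y\rangle\le\gamma\big(e^{(8-4\alpha)\hat A}\big)^{1/2}\,\omega\big((y^*y)^2\big)^{1/2}.
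$$
The Gaussian moment is bounded. The other moment factorises over the sites. Each factor is $1+O(1/n)$, since the first order terms are centred, so this moment is bounded too. Thus $|F'|\le C\varepsilon$ and
$$
\|u-w\|_2^2=\|u\|_2^2-\|w\|_2^2+2\operatorname{Re}\big(F(0)-F(1)\big)\le C(n^{-1/2}+\varepsilon).
$$
The trace norm distance is at most $4\|u-w\|_2$, which proves the bound for $T$.

For $S$, use Theorem 6.1 and exchange the two systems. Now $y=\Gamma^{-1}e^{\alpha\hat A}\Gamma$ is the exponential of a linear form in the $a_i,a_i^*,\xi_i$ whose coefficient vector has bounded length. Its moments are bounded, and the products with $\Gamma$ used above are Hilbert–Schmidt. The same calculation therefore applies. ∎
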